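\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\bf Quartic Spectrahedra in Dimensions Four and Five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a general linear system of symmetric $4\times4$-matrices of dimension three, four or five, the matrices of rank $2$ form ten points, a curve of genus six, or an Enriques surface. Suppose the system is real and contains a definite matrix. In dimension three, Degtyarev and Itenberg found twenty ways in which the real points of this locus can be distributed on and off the spectrahedron. We solve the same problem in the other two dimensions. In dimension four there are exactly $21$ types: $\sigma$ circles lie on the spectrahedron and $\tau$ lie off it, where $\sigma,\tau\geq1$ and $\sigma+\tau\leq7$. In dimension five both parts are connected surfaces, and exactly $43$ pairs of homeomorphism types occur. All types are constructed by perturbing block matrices.
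\end{abstract}

\section{Introduction}

The singular points in the boundary of a general spectrahedron are the places where a semidefinite program can have an optimal matrix of corank at least two. This paper determines the topology of that singular set for $4\times4$-matrices, in the two remaining dimensions where it is a closed manifold.

Let $L$ be a $(d+1)$-dimensional vector space of real symmetric $4\times4$-matrices. The determinant defines a quartic hypersurface in $\PP(L_\C)=\C\PP^d$, the {\em symmetroid} of $L$. We call $L$ {\em spectrahedral} if it contains a definite matrix. Its semidefinite matrices then form a convex body in $\R\PP^d$, a {\em quartic spectrahedron of dimension $d$}. The space $L$ and its spectrahedron are {\em transversal} if $\PP(L_\C)$ is transversal to the loci of matrices of rank $1$, $2$ and $3$ in $\C\PP^9$. This holds for general $L$.

The loci of rank $1$ and rank $2$ have codimension $6$ and $3$, and the latter has degree $10$ \cite{HT}. If $L$ is transversal and $3\leq d\leq5$, then the singular locus $Z$ of the symmetroid therefore consists of rank-$2$ matrices, and it is smooth of dimension $d-3$ and degree $10$. Matrices of rank $1$ first appear for $d=6$. We write $Z_+$ and $Z_-$ for the sets of real rank-$2$ points in $\PP(L)$ that are semidefinite and indefinite, respectively. Thus $Z_+$ lies on the spectrahedron and $Z_-$ lies off it. The {\em type} of $L$ is the pair of homeomorphism types of $Z_+$ and $Z_-$.

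For $d=3$ the variety $Z$ consists of ten nodes. Degtyarev and Itenberg \cite{DI} proved that there are twenty types: the numbers $|Z_+|$ and $|Z_-|$ are even, and their sum lies between $2$ and $10$. Ottem, Ranestad, Sturmfels and Vinzant \cite{ORSV} gave a constructive proof, and they proposed to classify spectrahedra of any given degree and dimension. Later work treats quintics with $d=3$ \cite{BKK}, rational quartics with $d=3$ \cite{HR}, and special quartics with $d=4,5$ whose symmetroids are singular along a quadric of codimension one \cite{He}. To our knowledge, the types of transversal quartic spectrahedra were not known for $d=4$ or $d=5$. Here is the answer for $d=4$, where $Z$ is a curve.

\begin{theorem}\label{thm:four}
A transversal quartic spectrahedron of dimension four, with $\sigma$ circles in $Z_+$ and $\tau$ circles in $Z_-$, exists if and only if $\sigma\geq1$, $\tau\geq1$ and $\sigma+\tau\leq7$.
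\end{theorem}

In dimension three the spectrahedron can carry all ten nodes. In dimension four it can carry six of seven circles, but never all of them.

For $d=5$ the variety $Z$ is an Enriques surface. Let $T$ denote the torus and $N_k$ the connected sum of $k$ real projective planes, so $N_0$ is the sphere and $N_2$ is the Klein bottle.

\begin{theorem}\label{thm:five}
Transversal quartic spectrahedra of dimension five have exactly $43$ types $(Z_+,Z_-)$. They are
\begin{enumerate}
\item[(a)] the $34$ pairs $(N_i,N_j)$ with $i\geq0$, $j\geq2$ and $i+j$ even and at most $12$, other than $(N_0,N_{12})$ and $(N_{10},N_2)$;
\item[(b)] the four pairs $(T,N_j)$ with $j=4,6,8,10$;
\item[(c)] the five pairs $(N_i,T)$ with $i=2,4,6,8,10$.
\end{enumerate}
\end{theorem}

In particular, the singular set in the boundary of such a spectrahedron is connected. This persists for $d>5$ (Corollary \ref{cor:connected}). So the largest number of components of $Z_+$ for a transversal quartic spectrahedron is $10$ for $d=3$, it is $6$ for $d=4$, and it is $1$ for $d\geq5$.

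For $d=5$, the sets $Z_+$ and $Z_-$ are the {\em halves} of a real Enriques surface in the sense of Degtyarev and Kharlamov \cite{DK}. Abstract real Enriques surfaces are classified in \cite{DIK}. That classification does not say which surfaces come from spectrahedra, and we do not use it. Our restrictions come from the orthogonal complement $L^\perp$, whose symmetroid is a ten-nodal quartic surface of the kind studied in \cite{ORSV}. Over $\C$, this duality belongs to the classical theory of Reye congruences \cite{Cos}. We classify types only, and make no claim about deformation classes.

Section 2 introduces a degeneration that turns curves on a torus into spectrahedra. Section 3 contains the proof of Theorem \ref{thm:four}. The restrictions in Theorem \ref{thm:five} are derived in Section 4, and Section 5 constructs the $43$ types.

\section{Coupling Two Blocks}

When constructing examples, we only need to watch real points. Say that $L$ is {\em regular along} $Z_+$ if it contains no real matrix of rank $1$, and $\PP(L)$ is transversal to the rank-$2$ locus at each point of $Z_+$. Regularity along $Z_-$ is defined in the same way.

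\begin{lemma}\label{lem:stable}
If $L$ is regular along $Z_\pm$, then so is every nearby real subspace, and the diffeomorphism type of $Z_\pm$ is unchanged. If $L$ is regular along $Z_+\neq\emptyset$, then $L$ is spectrahedral.
\end{lemma}

\begin{proof}
The first claim follows from compactness and the implicit function theorem. The normal space to the rank-$2$ locus at a matrix $A$ is the space of quadratic forms on $\ker A$. If $A\succeq0$ is a point of transversality, then some $A'\in L$ is positive definite on $\ker A$. Hence $A+\epsilon A'$ is positive definite for small $\epsilon>0$.
\end{proof}

In particular, a space that is regular along $Z_+$ and $Z_-$ can be moved into any non-empty Zariski open subset of the Grassmannian without changing its type.

We work on the torus $\R\PP^1\times\R\PP^1$ with coordinates $(x,y)$. Let $F$ and $G$ be real forms of bidegrees $(3,1)$ and $(1,3)$ that are irreducible over $\C$. Their zero sets are graphs $y=f(x)$ and $x=g(y)$ of rational functions of degree three. Assume that the two real graphs meet transversally, in $r$ points. The sign of $FG$ is well defined on the torus, and we set $U_\pm=\{\pm FG>0\}$.

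For $x=(x_0,x_1)$, let $P_x=(x_1,-x_0)^T(x_1,-x_0)$. This matrix has kernel $x$, and its entries span the space of binary quadrics. We can therefore choose a real $2\times2$-matrix $M=M(P,Q)$, depending linearly on two symmetric $2\times2$-matrices $P$ and $Q$, such that
\[
x^T\,M(sP_x,s'P_y)\,y\;=\;sF(x,y)-s'G(x,y).
\]
Consider the six-dimensional space
\begin{equation}\label{eq:blocks}
L_\epsilon\;=\;\left\{\begin{bmatrix}P&\epsilon M(P,Q)\\ \epsilon M(P,Q)^T&Q\end{bmatrix}\right\}.
\end{equation}
We identify $\PP(L_\epsilon)$ with the $\R\PP^5$ of pairs $(P,Q)$. It contains the planes $\{P=0\}$ and $\{Q=0\}$, and the surface
\[
Y\;=\;\{\,(sP_x,s'P_y)\,:\,sF(x,y)=s'G(x,y)\,\}.
\]
This is the blow-up of the torus at the $r$ points $F=G=0$. It meets each of the two planes in its conic of rank-$1$ matrices. These conics are the strict transforms of the two graphs. They divide $Y$ into two compact surfaces $Y_\pm=\{\pm ss'\geq0\}$.

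\begin{proposition}\label{prop:glue}
For small $\epsilon>0$, the space $L_\epsilon$ is regular along $Z_+$ and $Z_-$. The surface $Z_+$ is obtained from $Y_+$ by attaching two discs, and $Z_-$ is obtained from $Y_-$ by attaching two M\"obius bands. Their Euler characteristics are given by
\begin{equation}\label{eq:euler}
\chi(Z_+)=2-\chi(U_-),\qquad \chi(Z_-)=-\chi(U_+),\qquad \chi(U_+)+\chi(U_-)=r.
\end{equation}
\end{proposition}

Degenerations of complex Enriques surfaces to a rational surface with planes attached along conics are classical; see \cite{Mo}. What we need is the position of the semidefinite points.

\begin{proof}
As $\epsilon\to0$, real points of rank $\leq2$ accumulate only at pairs with ${\rm rank}\,P+{\rm rank}\,Q\leq2$. Up to exchanging $P$ and $Q$, there are three cases.

(i) {\em $P$ is invertible and $Q=0$.} Near such a point, $Z$ is defined by $Q=\epsilon^2M^TP^{-1}M$. This is a small deformation of the plane $\{Q=0\}$. The signature is that of $P$. So we get points of $Z_+$ inside the conic and points of $Z_-$ outside it.

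(ii) {\em $P$ and $Q$ have rank $1$.} After a change of bases, $P_{11}Q_{11}\neq0$. Put $x=(-P_{12}/P_{11},1)$ and $y=(-Q_{12}/Q_{11},1)$. The Schur complement with respect to the rows and columns of $P_{11}$ and $Q_{11}$ is a symmetric $2\times2$-matrix with entries
\[
\det P/P_{11}+O(\epsilon^2),\qquad \det Q/Q_{11}+O(\epsilon^2),\qquad \epsilon\,\bigl(x^TMy+O(\epsilon^2)\bigr).
\]
Divide the last entry by $\epsilon$. At $\epsilon=0$, the three functions cut out $Y$ transversally. Hence $Z(\R)$ is locally a small deformation of $Y$, and it is semidefinite where $ss'>0$.

(iii) {\em $P$ has rank $1$ and $Q=0$.} We may assume $P_{11}=1$, and we define $x$ as in (ii). The vector $M^Tx$ is non-zero at our point, because $F(x,\cdot)$ does not vanish identically. Make a change of basis in the second block, depending smoothly on $(P,Q)$, that turns this vector into $(1,0)^T$. The Schur complement with respect to $P_{11}$ becomes
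\[
\begin{bmatrix}p&\epsilon&0\\ \epsilon&Q'_{11}&Q'_{12}\\ 0&Q'_{12}&Q'_{22}\end{bmatrix},
\]
where $p=\det P$, and $Q'$ agrees up to $O(\epsilon^2)$ with $Q$ written in the new basis. For all small $\epsilon$, the functions $p,Q'_{11},Q'_{12},Q'_{22}$ and a parameter along the conic are local coordinates on $\R\PP^5$. For $\epsilon\neq0$ the displayed matrix is non-zero, and its rank-$1$ locus is defined by
\begin{equation}\label{eq:hyperbola}
p\,Q'_{11}=\epsilon^2,\qquad Q'_{12}=Q'_{22}=0.
\end{equation}
At $\epsilon=0$ this is the union of the plane, where $Q'_{11}=0$, and $Y$, where $p=0$. The branch $p,Q'_{11}>0$ is semidefinite, and it joins the inside of the conic to $Y_+$. The other branch is indefinite, and it joins the outside of the conic to $Y_-$.

In all three cases the rank is at least $2$ and the equations are transversal for $\epsilon\neq0$. By compactness, the three local models show that $Z(\R)$ is the smoothing (\ref{eq:hyperbola}) of the union of $Y$ and the two planes along its two double circles. The inside of a conic is a disc and its outside is a M\"obius band, so $Z_\pm$ are as claimed.

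The interior of $Y_\pm$ is the union of $U_\pm$ and $r$ open arcs on the exceptional circles. Thus $\chi(Y_\pm)=\chi(U_\pm)-r$. The union of the two graphs has Euler characteristic $-r$, so $\chi(U_+)+\chi(U_-)=r$. This gives (\ref{eq:euler}).
\end{proof}

Four-dimensional examples arise as hyperplane sections. Let $q(x)$ and $q'(y)$ be real binary quadrics, each with distinct roots. Let $D$ be a real form of bidegree $(3,3)$ in the ideal $\langle q,q'\rangle$. Equivalently, $D$ vanishes at the four complex points $q=q'=0$. We call $(q,q',D)$ {\em admissible} if the real curve $C=\{D=0\}$ is smooth and transversal to the real lines in $\{qq'=0\}$.

Each of these real lines contains exactly one point of $C$ at which $q$ and $q'$ do not both vanish. We call it the {\em free point} of the line. Along $C$, the sign of $qq'$ changes exactly at the free points. Let $C_\pm$ be the closure of $C\cap\{\pm qq'>0\}$. If $q$ has real roots, then we join the two free points on $\{q=0\}$ by an abstract arc, and we do the same for $q'$. Adding these arcs to $C_\pm$ gives a closed $1$-manifold $\widehat C_\pm$.

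\begin{proposition}\label{prop:section}
Let $(q,q',D)$ be admissible, with $C_+\neq\emptyset$. Then there is a transversal quartic spectrahedron of dimension four with
\[
\sigma=b_0(\widehat C_+)\qquad\text{and}\qquad \tau=b_0(\widehat C_-)+\#\{\text{definite forms among }q,q'\}.
\]
\end{proposition}

\begin{proof}
Write $D=q'F-qG$. A small change of $F$ and $G$ affects neither admissibility nor the counts, so we may assume that Proposition \ref{prop:glue} applies. Define linear forms $\lambda,\lambda'$ by $\lambda(P_x)=q(x)$ and $\lambda'(P_y)=q'(y)$. We intersect $L_\epsilon$ with the hyperplane $\lambda(P)=\lambda'(Q)$.

On $Y$ this gives the equations $sF=s'G$ and $sq=s'q'$. By admissibility, $F,G,q,q'$ have no common real zero. So the section of $Y$ is transversal and projects isomorphically onto $C$. Its part in $Y_\pm$ is $C_\pm$, because $(s:s')=(q':q)$ away from $q=q'=0$.

The section of the plane $\{Q=0\}$ is a line. If $q$ is definite, then this line lies outside the conic and contributes one circle to $Z_-$. Otherwise it crosses the conic transversally, at the two points that correspond to the free points on $\{q=0\}$. It then consists of a semidefinite arc and an indefinite arc. The same holds for $\{P=0\}$. At the crossing points, $\lambda(P)-\lambda'(Q)$ can serve as the parameter along the conic in case (iii) above. Hence the arcs are glued to $C_\pm$ as stated. Now apply Lemma \ref{lem:stable}.
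\end{proof}

\section{Twenty-One Types of Singular Curves}

Our admissible triples come from rational curves with four solitary nodes, that is, real nodes with complex conjugate branches. As in Brusotti's theorem \cite{Br}, each such node can be erased or turned into a small oval, independently of the others.

\begin{example}\label{ex:rational}
Consider the cubics
\[
p_0=(3u-1)(u^2-3u+3),\qquad p_1=u(u^2+3),\qquad p_2=u(u^2+3u+3).
\]
For $k=1,2$, the map $u\mapsto(x,y)=(u^3,-p_0/p_k)$ is birational onto a curve $\{D_k=0\}$ of bidegree $(3,3)$. Let $q=x^2+27$, and let $q'=\pm y$, regarded as a binary quadric with roots $0$ and $\infty$. The three quadratic factors above have product $u^6+27$. Hence $D_k\in\langle q,q'\rangle$.

A cubic $c_3u^3+c_2u^2+c_1u+c_0$ with $c_1c_2\neq0$ is divisible by $u^2+su+s^2$, for $s=c_1/c_2$, if $c_3c_1^3-c_1^2c_2^2+c_0c_2^3=0$. For the cubic $p_0+yp_k$, this expression equals
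\begin{align*}
\Phi_1(y)&=27(y+3)(y+4)^3-900(y+4)^2+3000,\\
\Phi_2(y)&=27(y+3)(y+4)^3-9(y+4)^2(3y-10)^2-3(3y-10)^3.
\end{align*}
The signs of $\Phi_1$ at $-\infty,-7,-4,0,\infty$ are $+,-,+,-,+$. The signs of $\Phi_2$ at $-\infty,-4,0,\frac{10}{3},\infty$ are $-,+,-,+,-$. So $\Phi_1$ has one positive and three negative roots, $\Phi_2$ has two of each sign, and $c_1c_2\neq0$ at all these roots.

Each root $y$ gives a real point $(s^3,y)$ with the two preimages $u=se^{\pm2\pi i/3}$. Since the arithmetic genus is $4$, these four points are solitary nodes, and the curve has no other singularities. The rest of the real locus is one circle. It crosses each of the lines $y=0$ and $y=\infty$ once.

No curve of bidegree $(1,1)$ contains all four nodes, since it would meet $\{D_k=0\}$ with multiplicity at least $8>6$. So a real form $E$ of bidegree $(1,1)$ can have any signs at the nodes. Passing to $D_k+\eta\,qq'E$ with $\eta$ small, we turn any chosen subset of the nodes into ovals and erase the others. Proposition \ref{prop:section} yields the types $(\sigma,\tau)=(1+a,2+b)$, for all $a,b\geq0$ such that $(a,b)$ is coordinatewise at most $(1,3)$, $(3,1)$ or $(2,2)$. \hfill$\diamondsuit$
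\end{example}

For the remaining types we let $C$ collapse onto the diagonal of the torus. Consider
\[
R(x,t)=t^3+a(x)\,t+b(x),\qquad \deg a\leq4,\quad\deg b\leq6.
\]
Its real zero set $C_R$ is a compact curve in the total space of $\mathcal O(2)$ over $\R\PP^1$. Near $x=\infty$ one uses the coordinates $(1/x,\,t/x^2)$.

\begin{lemma}\label{lem:trigonal}
Suppose that $b(0)=0$ and that $C_R$ is smooth with $k$ components.
\begin{enumerate}
\item[(a)] If $a(0)>0$, then the type $(\sigma,\tau)=(k,2)$ occurs.
\item[(b)] Let $a(0)=-c^2$ with $c>0$. Cut $C_R$ at $(0,c)$ and $(0,-c)$, and join the left end at each of these points to the right end at the other. If this produces $k'$ circles, then the types $(k',1)$ and $(1,k')$ occur.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a=a_0+a_1x+x^2\alpha(x)$ and $b=b_1x+x^2\beta(x,x)$, where $\beta(x,y)$ has bidegree at most $(1,3)$. For small $\delta>0$, put
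\begin{gather*}
q=x^2+\tfrac14(\delta^2a_0+\delta^3b_1),\qquad q'=y^2+\tfrac14(\delta^2a_0-\delta^3b_1),\\
D=q'\cdot\bigl(y-3x+\tfrac12\delta^2a_1\bigr)+q\cdot\bigl(3y-x-\tfrac12\delta^2a_1+\delta^2\alpha(y)(y-x)+\delta^3\beta(x,y)\bigr).
\end{gather*}
Expanding gives
\[
D=(y-x)^3+\delta^2(y-x)\Bigl(a_0+a_1\tfrac{x+y}{2}+x^2\alpha(y)\Bigr)+\delta^3\Bigl(b_1\tfrac{x+y}{2}+x^2\beta(x,y)\Bigr)+O(\delta^4).
\]
So $C$ lies within distance $O(\delta)$ of the diagonal. Moreover, $\delta^{-3}D(x,x+\delta t)$ tends to $R(x,t)$, and the same holds in the chart at infinity. After this rescaling, $C$ is a small deformation of $C_R$. If $a_0>0$, then $q$ and $q'$ are positive definite, and Proposition \ref{prop:section} gives (a).

In case (b), the points of $C$ with $qq'\leq0$ lie within $O(\delta)$ of the origin. Set $(x,y)=\frac{c\delta}{2}(X,Y)$. Up to positive factors, $q$, $q'$ and $D$ tend to
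\[
X^2-1,\qquad Y^2-1,\qquad (Y-X)(Y-X-2)(Y-X+2).
\]
Hence the triple is admissible. In the limit, $C_-$ consists of the segment from $(-3,-1)$ to $(1,3)$, on the branch $t=c$, and the segment from $(-1,-3)$ to $(3,1)$, on the branch $t=-c$. The abstract arcs join $(1,3)$ to $(-1,-3)$, and $(-3,-1)$ to $(3,1)$. So $\widehat C_-$ is one circle, and $\widehat C_+$ arises from $C_R$ by the stated surgery. This gives the type $(k',1)$. Replacing $q$ by $-q$, with the same $D$, gives $(1,k')$.
\end{proof}

\begin{proof}[Proof of the if direction in Theorem \ref{thm:four}]
After Example \ref{ex:rational}, the missing types are $(5,2)$ and $(\sigma,1)$ for $1\leq\sigma\leq6$. Let $A=1+4x$ and $B=4-x$. With $x=s^3$ we have
\[
R_0:=t^3-3xABt-xA^3-x^2B^3=(t-sA-s^2B)\Bigl(\bigl(t+\tfrac{sA+s^2B}{2}\bigr)^2+\tfrac34s^2(A-sB)^2\Bigr).
\]
This curve is smooth over $x=0$ and $x=\infty$, since $b=-xA^3-x^2B^3$, viewed as a binary sextic, has simple roots there. The quartic $A-sB=s^4+4s^3-4s+1$ has signs $+,-,+,-,+$ at $s=-5,-2,0,\frac12,1$. Hence the real locus of $R_0$ is a smooth circle together with four solitary nodes, which have distinct non-zero $x$-coordinates.

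Adding $x\,e(x)$, for a suitable small cubic $e$, gives a smooth real curve with any number $k\in\{1,\ldots,5\}$ of components. Next we add $a_0t$, where $a_0\neq0$ is smaller still. For $a_0>0$ and $k=5$, Lemma \ref{lem:trigonal}(a) gives the type $(5,2)$.

Now let $a_0=-c^2$. Near the origin the curve is a graph $x=\varphi(t)$, because $\partial R/\partial x\neq0$ there. The function $\varphi$ has the zeros $-c,0,c$, and its slopes at $\pm c$ have the same sign. The surgery in Lemma \ref{lem:trigonal}(b) therefore closes the arc $-c\leq t\leq c$ into a new circle. So $k'=k+1$, and we obtain $(2,1),\ldots,(6,1)$.

Finally, take $R=t(t^2+x^4-1)+\eta x^2$ with small $\eta>0$. Then $C_R$ has two components, one through $(0,1)$ and the other through $(0,-1)$. The surgery merges them, which gives $(1,1)$.
\end{proof}

The lower bounds on $\sigma$ and $\tau$ are topological, like the existence of a real node for $d=3$ \cite{FRS,ORSV}. The first assertion of the next lemma is a special case of a theorem of Friedland and Loewy \cite{FL}; we include a short proof. Let $h\in H^1(\R\PP^d;\FF_2)$ be the hyperplane class.

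\begin{lemma}\label{lem:nonempty}
Let $L$ be transversal and spectrahedral, with $d=4$ or $d=5$. Then $Z_+$ is non-empty, and so is $Z_-$. If $d=5$, then $h$ restricts to a non-zero class on $Z_-$.
\end{lemma}

\begin{proof}
We may assume that $L$ contains the identity matrix. Let $L^0$ be the $d$-dimensional space of traceless matrices in $L$, and denote eigenvalues by $\lambda_1\leq\cdots\leq\lambda_4$.

Suppose $Z_+=\emptyset$. Then $\lambda_1$ is simple on the unit sphere $\mathbb S^3$ of a four-dimensional subspace of $L^0$. It has a continuous unit eigenvector $v:\mathbb S^3\to\mathbb S^3$. The vectors $v(A)$ and $v(-A)$ are orthogonal, so $v(A)+t\,v(-A)$ never vanishes. As $t$ runs from $-1$ to $1$, this is a homotopy from an odd map to an even map. That is impossible, because odd maps of $\mathbb S^3$ have odd degree and even maps have even degree.

Projection from the identity matrix identifies $Z_-$ with the set $\Gamma=\{\lambda_2=\lambda_3\}$ in $\PP(L^0)=\R\PP^{d-1}$, and it preserves the class $h$. For $A\in L^0$ with $\lambda_2<\lambda_3$, the eigenvectors of $\lambda_3$ and $\lambda_4$ span a plane. Its unit bivector $\omega\in\wedge^2\R^4$ is defined up to sign. Write $\omega=\omega_++\omega_-$ in terms of the eigenspaces of the Hodge star. Both summands are non-zero, so we get a map
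\[
\R\PP^{d-1}\setminus\Gamma\;\to\;\R\PP^2\times\R\PP^2 .
\]
Replacing $A$ by $-A$ replaces $\omega$ by $\pm(\omega_+-\omega_-)$, and so it changes the sign of $\omega_+\otimes\omega_-$. This shows that $h=\alpha+\beta$ on the complement of $\Gamma$, where $\alpha$ and $\beta$ are pulled back from the two factors. On any closed orientable $3$-manifold $K$ in that complement, Wu's formula gives
\begin{equation}\label{eq:wu}
h^3=\alpha^2\beta+\alpha\beta^2={\rm Sq}^1(\alpha\beta)=w_1(K)\,\alpha\beta=0 .
\end{equation}

If $d=4$ and $\Gamma=\emptyset$, then $K=\R\PP^3$ contradicts (\ref{eq:wu}). If $d=5$ and $h|_\Gamma=0$, then the hyperplane bundle on $\R\PP^4$ has a smooth section that is transversal to the zero section and has no zeros on $\Gamma$. Its zero set $K$ is orientable, since $w_1(K)=5h-h=0$. It satisfies $h^3[K]=h^4[\R\PP^4]=1$, which again contradicts (\ref{eq:wu}).
\end{proof}

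Let $W=L^\perp$ be the orthogonal complement for the trace pairing. The map $(u,v)\mapsto uv^T+vu^T$ is an unramified double cover of the rank-$2$ locus. For transversal $L$ with $d\leq5$, it restricts to an unramified double cover $\pi:X\to Z$, where
\begin{equation}\label{eq:cover}
X=\{\,(u,v)\in\C\PP^3\times\C\PP^3\,:\,u^TBv=0\text{ for all }B\in W\,\}.
\end{equation}

\begin{proof}[Proof of the only-if direction in Theorem \ref{thm:four}]
Here $X$ is a smooth complete intersection of five divisors of bidegree $(1,1)$. It is connected, and its canonical bundle $\mathcal O(1,1)$ has degree $20$. So $X$ has genus $11$ and $Z$ has genus $6$. Harnack's inequality gives $\sigma+\tau\leq7$, and Lemma \ref{lem:nonempty} gives $\sigma,\tau\geq1$.
\end{proof}

\section{The Ten Nodes of the Dual Symmetroid}

In this section $L$ is spectrahedral and $d=5$. By Lemma \ref{lem:stable}, we may assume that $L$ is general. The complete intersection (\ref{eq:cover}) is now a K3 surface, so $Z$ is an Enriques surface. Thus $K_Z$ is numerically trivial, the intersection form is even, $b_1(Z)=0$, $b_2(Z)=10$, and $\dim H^*(Z;\FF_2)=16$.

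The space $\PP(W_\C)=\C\PP^3$ contains no matrix of rank $1$, and it contains ten matrices of rank $2$. We call these the {\em dual nodes}, and write them as $B_k=m_kn_k^T+n_km_k^T$. Let $r$ be the number of real dual nodes and $\nu=(10-r)/2$ the number of conjugate pairs. A real dual node is indefinite, because it is orthogonal to a definite matrix. So we can take $m_k$ real when $B_k$ is real, and $m_{\bar k}=\overline{m_k}$ when $B_k$ and $B_{\bar k}$ are conjugate.

The next lemma is classical \cite{Cos}.

\begin{lemma}\label{lem:cubics}
The sets $E_k=\{A\in Z:Am_k=0\}$ are plane cubic curves with $E_k^2=0$. Any two of them meet transversally in one point. Their classes form a basis of $H_2(Z;\Q)$.
\end{lemma}

\begin{proof}
Let $V_k=\{m_kn^T+nm_k^T:n\in\C^4\}$. The condition $Am_k=0$ means that $A$ is orthogonal to $V_k$. Since there are only finitely many dual nodes, $W_\C\cap V_k$ is spanned by $B_k$. So $(W_\C+V_k)^\perp$ is a projective plane. In it, $E_k$ is defined by a $3\times3$-determinant. Adjunction gives $E_k^2=0$.

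For $k\neq l$, the space $V_k+V_l$ has dimension $7$. It consists of the quadrics that contain a certain line. For $W_\C$ to contain three independent quadrics through a given line is a condition of codimension $6$, and lines depend on only $4$ parameters. As $W$ is general, $W_\C\cap(V_k+V_l)$ is therefore spanned by $B_k$ and $B_l$. Hence the two planes meet in a single point. That matrix has rank $2$, so $E_k\cap E_l$ is a reduced point. The intersection matrix has $0$ on the diagonal and $1$ elsewhere, so it is invertible.
\end{proof}

Complex conjugation $c$ acts on homology by $[E_k]\mapsto-[E_{\bar k}]$, where $\bar k=k$ for a real node. The invariant part of $H_2(Z;\Q)$ thus has a basis of $\nu$ classes $e_k=[E_k]-[E_{\bar k}]$, one for each conjugate pair. These are pairwise orthogonal, and $e_k^2=-2$.

\begin{proposition}\label{prop:connected}
The surfaces $Z_+$ and $Z_-$ are connected, and
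\begin{equation}\label{eq:lefschetz}
\chi(Z_+)+\chi(Z_-)=2-r .
\end{equation}
At most one of them is orientable. An orientable one is a sphere or a torus, and it is not a sphere if $r=10$.
\end{proposition}

\begin{proof}
The trace of $c$ on $H_2(Z;\Q)$ is $-r$, so (\ref{eq:lefschetz}) is the Lefschetz fixed point formula. The $\nu$ classes $[E_k]+[E_{\bar k}]$ are independent modulo $2$, as one sees by intersecting them with the curves $E_l$. Hence $1+c$ has rank at least $\nu$ on $H^*(Z;\FF_2)$. The Borel--Swan inequality of Smith theory (see \cite{DIK}) says that
\[
\dim H^*(Z(\R);\FF_2)\;\leq\;\dim H^*(Z;\FF_2)-2\,{\rm rank}(1+c).
\]
The right side is at most $16-2\nu=6+r$. For any closed surface, the total Betti number modulo $2$ and the Euler characteristic add up to $4b_0$. So $4b_0(Z(\R))\leq(6+r)+(2-r)=8$. By Lemma \ref{lem:nonempty}, both $Z_+$ and $Z_-$ are non-empty. Hence both are connected.

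Let $\Sigma$ be an oriented union of components of $Z(\R)$. Its class is $c$-invariant. Multiplication by $\sqrt{-1}$ identifies its tangent and normal bundles, which gives $[\Sigma]^2=-\chi(\Sigma)$. The invariant subspace is negative definite, so $\chi(\Sigma)\geq0$. If $r=10$, then that subspace is zero and $\chi(\Sigma)=0$.

Suppose that all of $Z(\R)$ is orientable. A non-real cubic $E_k$ has exactly one real point, namely $E_k\cap E_{\bar k}$. It is transversal to $Z(\R)$ there, since its tangent line is not real. Thus $E_k\cdot[Z(\R)]=\pm1$, and this forces $[Z(\R)]=\sum\pm e_k$. Then $[Z(\R)]^2=-2\nu=r-10$. But (\ref{eq:lefschetz}) gives $[Z(\R)]^2=r-2$, a contradiction.
\end{proof}

A divisor on $Z$ defined over $\R$ gives a real line bundle on $Z(\R)$, and hence a class in $H^1(Z(\R);\FF_2)$. The product of two such classes, evaluated on $Z(\R)$, is the intersection number of the divisors modulo $2$.

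\begin{lemma}\label{lem:klein}
The surface $Z_-$ is neither $N_0$ nor $N_1$. If $Z_-$ is a Klein bottle and $r>0$, then $Z_+$ is not orientable.
\end{lemma}

\begin{proof}
The trace does not vanish on $Z_+$, so $h$ restricts to zero there. Since $Z$ has even degree, it follows that $h^2[Z_-]=0$. By Lemma \ref{lem:nonempty}, the surface $Z_-$ carries a non-zero class with square zero. This excludes the sphere and the projective plane.

On a Klein bottle, the only such class is $w_1$. Let $\xi$ be the class of a real cubic $E_k$. Then $\xi h[Z_-]=\xi h[Z(\R)]=1$, because $E_k$ has odd degree. So $\xi^2[Z_-]=\xi w_1[Z_-]=1$. Since $E_k^2=0$, we conclude that $\xi^2[Z_+]=1$. Hence $Z_+$ is not orientable.
\end{proof}

One more pair must be excluded. For this we use the following theorem of Nikulin \cite[\S3.10]{Ni}. Let $c$ be a real structure on a K3 surface $X$. The invariant sublattice of $H^2(X;\ZZ)$ has signature $(1,\varrho-1)$ and discriminant group $(\ZZ/2)^a$ for some $\varrho$ and $a$. Put $\delta=0$ if $z\cdot cz$ is even for all $z\in H^2(X;\ZZ)$, and $\delta=1$ otherwise. The real part is empty if $(\varrho,a,\delta)=(10,10,0)$, and it consists of two tori if $(\varrho,a,\delta)=(10,8,0)$. In all other cases it is the disjoint union of an orientable surface of genus $(22-\varrho-a)/2$ and $(\varrho-a)/2$ spheres.

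\begin{lemma}\label{lem:tentwo}
The type $(N_{10},N_2)$ does not occur.
\end{lemma}

\begin{proof}
The K3 surface $X$ has the real structures $c_+(u,v)=(\bar v,\bar u)$ and $c_-(u,v)=(\bar u,\bar v)$. They differ by the deck transformation $\iota$, and their real parts are orientable double covers of $Z_+$ and $Z_-$. Suppose the type is $(N_{10},N_2)$. Then $r=10$. The real part of $c_+$ is connected of genus $9$, and that of $c_-$ is one torus. By Nikulin's theorem, $c_+$ has $\varrho=a=2$, and $c_-$ has $\delta=1$.

The invariant lattice of $c_+$ is thus an indefinite unimodular lattice of rank two, scaled by $2$. Its quadratic form is either $2m^2-2n^2$ or $4mn$. Let $h_1,h_2$ be the hyperplane classes of the two factors in (\ref{eq:cover}). We have $h_1^2=h_2^2=4$, $h_1h_2=6$ and $c_+h_1=-h_2$. So $h_1-h_2$ is invariant, with square $-4$. The first form does not represent $-4$. Hence all invariant classes have square divisible by $4$. Applying this to $z+c_+z$ shows that $z\cdot c_+z$ is even for all $z$.

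Since $r=10$, conjugation acts as $-1$ on $H^2(Z;\Q)$. Using $z+\iota z=\pi^*\pi_*z$, we find
\[
z\cdot c_-z+z\cdot c_+z\;=\;z\cdot c_-(z+\iota z)\;=\;-\,z\cdot\pi^*\pi_*z\;=\;-(\pi_*z)^2 .
\]
This number is even. So $z\cdot c_-z$ is always even, which contradicts $\delta=1$.
\end{proof}

\begin{proof}[Proof that only the types in Theorem \ref{thm:five} occur]
By Proposition \ref{prop:connected} and Lemma \ref{lem:klein}, the type is $(N_i,N_j)$, $(T,N_j)$ or $(N_i,T)$, with $i\geq0$ and $j\geq2$. The number $r$ is even and at most $10$.

In the first case, (\ref{eq:lefschetz}) gives $i+j=r+2$. Proposition \ref{prop:connected} excludes $(N_0,N_{12})$, and Lemma \ref{lem:tentwo} excludes $(N_{10},N_2)$. In the second case $j=r$, and Lemma \ref{lem:klein} excludes $j=2$. In the third case $i=r$, and $i\neq0$ because the two surfaces are not both orientable.
\end{proof}

\begin{corollary}\label{cor:connected}
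For a transversal quartic spectrahedron of any dimension $d\geq5$, the set $Z_+$ of its rank-$2$ points is connected.
\end{corollary}

\begin{proof}
Let $A,A'\in Z_+$. A general six-dimensional subspace of $L$ through $A$ and $A'$ is transversal to the rank-$2$ locus at both points. By Bertini's theorem, it can be moved slightly inside $L$ so as to become transversal. It is then spectrahedral, and it contains points of the manifold $Z_+$ close to $A$ and to $A'$. By Proposition \ref{prop:connected}, these lie in the same component.
\end{proof}

\section{Forty-Three Types of Singular Surfaces}

We now construct the three families in Theorem \ref{thm:five}. The first comes from Proposition \ref{prop:glue}. The other two are obtained by perturbing the dual space $W$.

\begin{proof}[Construction of the types (a)]
Given $F$ and $G$ as in Section 2, let $r$ be the number of real points in which their graphs meet, and put $\Delta=\chi(U_+)-\chi(U_-)$. By (\ref{eq:euler}) and Proposition \ref{prop:connected}, we obtain a spectrahedron with $Z_-=N_j$ and $\chi(Z_+)=2-i$, where
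\[
i=\frac{r-\Delta}{2},\qquad j=2+\frac{r+\Delta}{2}.
\]
Moreover $Z_+=N_i$, unless $i=2$ and $Z_+$ is a torus. We first realize all pairs of even integers $(r,\Delta)$ with $0\leq r\leq10$ and $|\Delta|\leq\min(r,8)$. These correspond to the $34$ pairs $(i,j)$. Replacing $G$ by $-G$ changes the sign of $\Delta$. For $r=0$, we perturb $F=(y-x)(1+x^2)$ and $G=(1+xy)(1+y^2)$, whose real zero sets are disjoint.

For $r>0$, let $\{G=0\}$ be the graph $x=(y^3-\gamma y)/(1-\gamma y^2)$, with $\gamma>0$ small. It has four {\em folds}, by which we mean points with a vertical tangent. They divide it into four arcs $S_0,\Lambda_+,S_\infty,\Lambda_-$, in cyclic order. The short arcs $S_0$ and $S_\infty$ project onto small intervals $I_0\ni0$ and $I_\infty\ni\infty$ of the $x$-axis. Let $J_+$ and $J_-$ be the positive and the negative gap between these intervals. The long arc $\Lambda_\pm$ projects bijectively onto $I_0\cup J_\pm\cup I_\infty$.

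We obtain $F$ by perturbing $F_0=(y-y_0)(x-x_1)(x-x_2)(x-x_3)$. This is the union of a horizontal line and three vertical lines. For $r=2$ we take $x_2,x_3$ to be complex conjugates. The real lines are placed generically, subject to the following table. The last column is explained below.
\[
\begin{array}{c|ccc|c|cccc|c}
&\multicolumn{3}{c|}{\text{vertical lines over}}&\text{horizontal}&\multicolumn{4}{c|}{\text{zeros of $F_0$ on}}&\\
r&\;\;I_0\;\;&\;\;I_\infty\;\;&J_+&\text{line meets}&S_0&\Lambda_+&S_\infty&\Lambda_-&|\kappa|\\ \hline
2&0&0&1&\Lambda_+&0&2&0&0&0\\
4&0&0&3&\Lambda_+&0&4&0&0&0\\
6&1&0&2&\Lambda_+&1&4&0&1&2\\
8&1&1&1&\Lambda_-&1&3&1&3&4\\
10&1&2&0&S_\infty&1&3&3&3&4
\end{array}
\]

We compute $\Delta$ for $F_0G$ by slicing the torus into vertical circles. For open subsets of a surface, $\chi$ agrees with the Euler characteristic with compact supports, which is additive. A general vertical circle contains equally many positive and negative open intervals, and the circles $x=x_k$ contain none. The only contributions come from the circles through the four folds and through the point where the horizontal line meets $\{G=0\}$. At each of these five points one interval shrinks to a point, and the contribution is the sign of that interval. Let $\kappa$ be the sum of the four signs at the folds, and let $\varepsilon_0$ be the fifth sign.

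As we walk along $\{G=0\}$, the shrinking intervals at the folds lie alternately on our left and on our right. The sign of $F_0G$ on our left changes at each zero of $F_0$. So two consecutive folds have the same sign if and only if the arc between them contains an odd number of zeros of $F_0$. This gives the last column of the table. The sign $\varepsilon_0$ can be chosen freely. Indeed, in each row the arc that meets the horizontal line also meets a vertical line. Sliding the former intersection point past the latter reverses $\varepsilon_0$ and preserves $\kappa$.

Now add a small cubic in $x$ to $F_0$. This smooths the real nodes $(x_k,y_0)$ independently. Each smoothing joins two sectors of $U_+$ or two sectors of $U_-$, as we choose, and so it changes $\Delta$ by an arbitrary sign $\varepsilon_k$. For $r\geq4$ we get
\[
\Delta=\kappa+\varepsilon_0+\varepsilon_1+\varepsilon_2+\varepsilon_3,
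\]
and for $r=2$ we get $\Delta=\varepsilon_0+\varepsilon_1$. Together with the symmetry $G\mapsto-G$, this realizes all required pairs $(r,\Delta)$.

It remains to make $Z_+$ non-orientable when $i=2$, that is, when $\Delta=r-4$. For $r=2$ this is automatic, by Lemma \ref{lem:klein}. For $r\geq4$ we arrange $\kappa\geq0$, and we use the smoothing
\[
y=y_0+\eta\Bigl(\frac1{x-x_1}+\frac1{x-x_2}+\frac1{x-x_3}\Bigr).
\]
Depending on the sign of $\eta$, it joins the upper right and lower left sectors at all three nodes, or it joins the other two sectors at all three nodes. Some two nodes are adjacent on the horizontal line with no zero of $G$ between them. Their upper right sectors have opposite signs. So $\varepsilon_1+\varepsilon_2+\varepsilon_3=\pm1$, and both values occur. We can therefore reach $\Delta=\kappa$ and $\Delta=\kappa+2$. By the table, one of these equals $r-4$.

If $Y_+$ were orientable, then its projection to the torus would show that the two graphs are homologous over $\ZZ$, up to sign. But they project to the $y$-axis with degrees $\pm3$ and $\pm1$. Hence $Z_+$ is a Klein bottle.
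\end{proof}

\begin{proof}[Construction of the types (b)]
Let $L$ consist of the matrices with diagonal blocks
\[
P={\rm diag}(a+\tfrac b2,\,a-\tfrac b2),\qquad Q={\rm diag}(a+b,\,a-b),
\]
and an arbitrary off-diagonal block $H$. On the spectrahedron we can normalize $a=1$. Then $|b|\leq1$, so $P$ is positive definite, and the rank is $2$ exactly when $Q=H^TP^{-1}H$. In terms of the columns $n_1,n_2$ of $P^{-1/2}H$, this says
\[
|n_1+n_2|^2=|n_1-n_2|^2=2,\qquad 2b=|n_1|^2-|n_2|^2 .
\]
So $L$ is regular along $Z_+$, and $Z_+$ is a torus. By Lemma \ref{lem:stable} and Proposition \ref{prop:connected}, a general nearby space with $r$ real dual nodes has type $(T,N_r)$. We must realize $r=4,6,8,10$.

The space $W=L^\perp$ consists of the block diagonal matrices with blocks
\[
P(w)=\begin{bmatrix}w_0+w_1&w_2\\ w_2&w_0-w_1\end{bmatrix},\qquad
Q(w)=-\begin{bmatrix}w_0+w_1/2&w_3\\ w_3&w_0-w_1/2\end{bmatrix}.
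\]
Its real rank-$2$ locus consists of two points, where one block is zero and the other is invertible, and of the two smooth ovals
\[
w_0=1,\qquad w_1^2+w_2^2=1,\qquad w_3=\pm\sqrt{1-w_1^2/4}.
\]
We perturb $W$ by an off-diagonal block $\epsilon\,\ell(w)\,mn^T$, where $\ell$ is a linear form and $m,n\in\R^2$. The Schur complements in cases (i) and (ii) of Proposition \ref{prop:glue} locate the real rank-$2$ points. The two isolated points persist. The others come from the zeros of $\ell(w)(m^Tx)(n^Ty)$ on the ovals, where $x$ and $y$ span the kernels of $P(w)$ and $Q(w)$. If these zeros are simple, then each gives one transversal point.

The kernel $x$ runs once through $\R\PP^1$ on each oval. We choose $m$ so that $m^Tx$ vanishes at the two points with $w_1=1$. The kernel $y$ corresponds bijectively to the point $(w_1/2,w_3)$ on the unit circle. The point $(0,1)$ has two simple preimages on the ovals, and $(1,0)$ has none. So $n^Ty$ can have two zeros or none. Finally, $\ell=2w_1-w_0$ has four simple zeros, and $\ell=w_0$ has none. All these zeros are distinct. We obtain $r=4,6,8,10$, and these counts survive a small general perturbation.
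\end{proof}

\begin{proof}[Construction of the types (c)]
Identify $\R^4$ with $\C^2$. For $(x,y)\in\C^2$, consider the following real quadratic form in $z=(z_1,z_2)$:
\[
\re\bigl(xz_1^2+yz_2^2+2\epsilon\,\bar xz_1z_2+2\epsilon\,yz_1\bar z_2\bigr)+2\epsilon^4\bigl(\mu_1\re(y)\,|z_1|^2+\mu_2\re(x)\,|z_2|^2\bigr).
\]
Here $\mu_1,\mu_2$ are real constants. These forms make up a four-dimensional real space $W_\epsilon$.

The space $L=W_0^\perp$, which also appears in \cite[\S3.1]{He}, consists of the matrices whose two diagonal blocks are scalar. It contains the identity and no real matrix of rank $1$. For $u,v\in\R^4=\C^2$, the equations (\ref{eq:cover}) read $u_1v_1=u_2v_2=0$. In $\R\PP^3\times\R\PP^3$ they cut out, transversally, the two tori $\{u_1=v_2=0\}$ and $\{u_2=v_1=0\}$. These are exchanged by the deck transformation. So $L$ is regular along $Z_-$, and $Z_-$ is a torus. By Lemma \ref{lem:stable} and Proposition \ref{prop:connected}, a general nearby space with $r$ real dual nodes has type $(N_r,T)$. We must realize $r=2,4,6,8,10$.

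For small $\epsilon$, the real rank-$2$ points of $W_\epsilon$ lie near the two lines $\{x=0\}$ and $\{y=0\}$ in $\R\PP^3$. Near the first line we put $y=e^{i\theta}$, with $\theta$ taken modulo $\pi$. Eliminating $z_2$ gives the Schur complement
\[
\re\bigl((x-\epsilon^2\bar y\bar x^2-\epsilon^2y^3)\,z_1^2\bigr)+2\bigl(\epsilon^4\mu_1\re(y)-\epsilon^2\re(xy^2)\bigr)|z_1|^2+O(\epsilon^6).
\]
Its traceless part vanishes transversally along a curve $x=\epsilon^2y^3+O(\epsilon^6)$. On that curve, the coefficient of $|z_1|^2$ is
\[
-2\epsilon^4(\cos5\theta-\mu_1\cos\theta)+O(\epsilon^6).
\]
Near the second line we put $x=e^{i\theta}$ and eliminate $z_1$. This gives $y=\epsilon^2\bar x^3+O(\epsilon^6)$, and the same expression with $\mu_2$ in place of $\mu_1$. Now
\[
\cos5\theta-\mu\cos\theta=\cos\theta\,\bigl(16\cos^4\theta-20\cos^2\theta+5-\mu\bigr)
\]
has one, three or five zeros modulo $\pi$ for $\mu=-2$, $2$ or $0$, respectively. All of them are simple. Choosing $\mu_1$ and $\mu_2$ independently gives $r=2,4,6,8,10$, and these counts survive a small general perturbation. This completes the proof of Theorem \ref{thm:five}.
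\end{proof}

\end{document}
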